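\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\ind{\mathbf{1}}
\def\N{\mathbb{N}_{+}}
\def\Z{\mathbb{Z}}
\def\E{\mathbf{E}}
\def\Prob{\mathbf{P}}
\def\err{\mathrm{err}}

\title{On the Impossibility of Learning the Missing Mass\\ at Any Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every estimator of the missing mass is known to fail in relative error, on some
distribution, along a subsequence of sample sizes. This paper removes the
subsequence. For every estimator and every factor $K>1$, there is one
distribution on which, at all sample sizes, the estimate is off by more than a
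factor $K$ with probability at least $1/(25K^4)$. We also find the largest
failure probability that can be forced at all large sample sizes. For large $K$
we determine it exactly: it is a gap probability of geometric samples,
asymptotic to $2K^{-4}\ln K$. For $K=1+\epsilon$ it is
$1-\Theta(\epsilon\sqrt{\ln(1/\epsilon)})$. The proof uses Ramsey's theorem to
find a support on which the estimator sees only the relative order of the data.
\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be drawn independently from an unknown distribution $p$ on
the positive integers $\N$. The \emph{missing mass} is the total probability of
the symbols that have not been drawn:
\[
  M_n:=\sum_{x\in\N}p(x)\,\ind\{x\notin\{X_1,\dots,X_n\}\}.
\]
We take $p$ to have infinite support, so that $M_n>0$. Our question is the
following: ``Can a single distribution defeat an estimator of $M_n$ at every
sample size, and with what probability?'' Definition~\ref{def:main} makes this
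precise.

\begin{definition}\label{def:main}
A number $z$ is \emph{$K$-accurate} for $v>0$ if $v/K\le z\le Kv$. Given an
\emph{estimator}, that is, a sequence of maps $\hat M_n:\N^n\to[0,1]$, and given
$p$, let
\[
  \err_n(K):=\Prob_p\{\hat M_n(X_1,\dots,X_n)\text{ is not $K$-accurate for }M_n\}.
\]
The \emph{persistent failure probability} at factor $K>1$ is
\[
  \delta(K):=\inf_{(\hat M_n)}\ \sup_p\ \liminf_{n\to\infty}\ \err_n(K).
\]
\end{definition}

An estimator PAC-learns the missing mass in relative error if $\err_n(K)\to0$
for all $K>1$. The classical candidate is the Good--Turing estimator
\citep{Good}, the number of symbols seen exactly once divided by $n$. It succeeds
for power laws \citep{OD} and for many lighter tails \citep{BBO}, but not for
geometric distributions.

\citet{MO} proved that no estimator succeeds for all distributions. For each
estimator they found a dithered geometric distribution on which the relative
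error exceeds $10^{-4}$ with probability above $10^{-4}$, at the sample sizes
$n_k=6.5\cdot2^k$. \citet{ABCF} gave a shorter proof of inconsistency, with
better constants, using a Dirichlet process prior. The strongest version we know
is due to \citet[Theorem~2]{FN}: for every estimator and every
$\epsilon\in(0,1)$,
\begin{equation}\label{eq:FN}
  \sup_p\ \limsup_{n\to\infty}\ \Prob_p\{|\hat M_n/M_n-1|>\epsilon\}=1 .
\end{equation}
They also show that the worst-case failure probability is $1$ at each $n\ge2$
when $p$ may depend on $n$.

For a fixed $p$, all of these results assert failure along a subsequence. They
leave open the possibility of an estimator that, on every distribution, becomes
arbitrarily accurate along some other subsequence. In other words, they do not
show that $\delta(K)>0$ for any $K$. Indeed, on the family of Mossel and
Ohannessian such an estimator exists (Section~\ref{sec:subsequences}). Our
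contribution is to prove that $\delta(K)>0$ for all $K$, to compute $\delta(K)$
exactly for large $K$, and to find the order of $1-\delta(K)$ as $K\downarrow1$.

Two features of the answer are worth noting. First, in contrast with
\eqref{eq:FN}, persistent failure involves a trade-off between the size of the
error and its probability. Second, for large factors, geometric masses placed on
a suitable support are exactly the least favorable among all distributions.

Section~\ref{sec:main} states the theorem and proves its impossibility
statements. Section~\ref{sec:discussion} derives a sharp analogue for continuous
tails and compares with failure along subsequences. Section~\ref{sec:summary}
lists what remains open. The appendix constructs the estimator that shows the
bounds to be sharp.

\subsubsection*{Notation}
The letters $c$ and $C$ denote positive absolute constants that may change from
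line to line. In the index set at hand, $\N$ or $\Z$, we write
$[d]=\{i:i\le d\}$. A set is \emph{gap-free} if it equals some $[d]$, and
otherwise it \emph{has a gap}.

\section{Main Result}\label{sec:main}

For $r>1$ and $u>0$, form a random subset of $\Z$ by including each $i$
independently with probability $1-\exp(-u(r-1)r^{-i})$. The probability that it
has a gap is
\begin{equation}\label{eq:G}
  G(r,u):=1-\sum_{d\in\Z}e^{-ur^{-d}}\prod_{i\le d}\bigl(1-e^{-u(r-1)r^{-i}}\bigr).
\end{equation}
Note that $G(r,ru)=G(r,u)$. We set $g(r):=\min_{u>0}G(r,u)$.

\begin{theorem}\label{thm:main}
There are absolute constants $K_0$ and $\epsilon_0>0$ such that the following
hold.
\begin{enumerate}
\item[(a)] For every $K>1$ and every estimator, there is a distribution
$p^\star$ under which
\[
  \err_n(K)\ge\frac1{25K^4}\qquad\text{for all }n\ge1.
\]
\item[(b)] For $K\ge K_0$ we have $\delta(K)=g(r)$, where $r>1$ solves
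$r+1/r=K^2+1$. In particular,
\[
  \delta(K)\sim\frac{2\ln K}{K^4}\qquad\text{as }K\to\infty.
\]
\item[(c)] For $0<\epsilon\le\epsilon_0$ we have
\[
  c\,\epsilon\sqrt{\ln(1/\epsilon)}\ \le\ 1-\delta(1+\epsilon)\ \le\
  C\epsilon\sqrt{\ln(1/\epsilon)}.
\]
Moreover, for every estimator there is a $p^\star$ under which
$\err_n(1+\epsilon)\ge1-C\epsilon\sqrt{\ln(1/\epsilon)}$ for all
$n\ge C\ln(1/\epsilon)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Taking $K=1/(1-\epsilon)$ in (a) gives
$\Prob_{p^\star}\{|\hat M_n/M_n-1|>\epsilon\}\ge(1-\epsilon)^4/25$. The theorem
of \citet{MO} therefore holds with $n_k=k$ and $\epsilon=0.03$. The lower bounds
on failure also apply to randomized estimators. The matching bounds in (b) and
(c) are attained by one deterministic estimator, which does not depend on $K$.
\end{remark}

\subsection{Proof Outline}

The obstacle is that an estimator can try different guesses about $p$ at
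neighboring sample sizes. When the tail is light, only a few symbols matter at
each scale, and one of the guesses will be right. We therefore leave the masses
known to the estimator, and hide which symbols carry them.

Fix a probability vector $w=(w_j)_{j\ge1}$ with positive entries, and let
$J_1,J_2,\dots$ be i.i.d.\ from $w$. Our distribution $p^\star$ will put mass
$w_j$ on the symbol $a_j$, where $a_1<a_2<\cdots$ depend on the estimator. Then
$X_i=a_{J_i}$, and $M_n$ is a function of $J_1,\dots,J_n$ alone.

\begin{definition}
The \emph{pattern} of a tuple is obtained by replacing each entry with its rank
among the distinct entries. For example, $(7,2,7,9)$ has pattern $(2,1,2,3)$. We
write $\Pi_n$ for the pattern of $(J_1,\dots,J_n)$. For a positive function
$Z_n$ of $(J_1,\dots,J_n)$, let
\[
  A_n(K):=\E\Bigl[\,\sup_z\ \Prob\{z\text{ is $K$-accurate for }Z_n\mid\Pi_n\}\Bigr].
\]
Unless we say otherwise, $Z_n=M_n$.
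\end{definition}

Thus $A_n(K)$ is the best success probability of an observer who knows $w$ and
sees the pattern. The proof has four steps.
\begin{itemize}
\item We choose $(a_j)$ so that, for all $n$ at once, the estimator does
essentially no better than this observer.
\item For geometric $w$, the observer cannot detect a gap in the sample, although
a gap inflates the missing mass. This gives (a) and the lower bound on $\delta$
in (b).
\item For a $w$ dithered by many generic amounts, the conditional law of $M_n$
is spread out even at very fine scales. This gives the impossibility in (c).
\item An estimator that cycles through guesses shows that no distribution is
harder than these. This step is in the appendix.
\end{itemize}

\subsection{Proof Details}

\subsubsection*{Reduction to Patterns}

We use the infinite theorem of \citet{Ramsey}: if the $m$-element subsets of an
infinite set are colored with finitely many colors, then some infinite subset has
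all its $m$-element subsets of one color. Its use to make an algorithm
order-invariant goes back to \citet{Yao} and \citet{MSM}. It has been applied to
private learning by \citet{ALMM}, and to i.i.d.\ samples from an unknown
distribution by \citet{CDFS}. Here one support has to serve all sample sizes. A
diagonal construction leaves the first few symbols uncontrolled, and we arrange
for these to be identified by the pattern anyway.

\begin{lemma}\label{lem:ramsey}
Fix $w$, $(Z_n)$, $K>1$ and $\eta>0$. For every possibly randomized estimator
$(\hat Z_n)$ there are integers $a_1<a_2<\cdots$ such that, for all $n\ge1$,
\[
  \Prob\{\hat Z_n(a_{J_1},\dots,a_{J_n})\text{ is $K$-accurate for }Z_n\}\le A_n(K)+\eta.
\]
\end{lemma}

\begin{proof}
For $x\in\N^n$, let $s(x,v)$ be the probability, over the estimator's
randomness, that $\hat Z_n(x)$ is $K$-accurate for $v$. Since $Z_n$ is discrete,
there is a finite set $\mathcal V_n$ with
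$\Prob\{Z_n\notin\mathcal V_n\}\le\eta/3$. Give $x$ the color
$(\lfloor3s(x,v)/\eta\rfloor)_{v\in\mathcal V_n}$. For each $n$ there are
finitely many colors. Choose $0=n_0<n_1<\cdots$ so that
\[
  \Prob\bigl\{[j]\not\subseteq\{J_1,\dots,J_n\}\bigr\}\le\eta/3\qquad\text{whenever }n>n_j.
\]

Start with $H_0=\N$. At stage $j\ge0$ we have $a_1<\dots<a_j$ and an infinite
set $H_j$ of larger integers. Consider the tuples, of lengths
$n\in(n_j,n_{j+1}]$, that contain all of $a_1,\dots,a_j$ and have their other
entries in $H_j$. Those with a given pattern, having $d\ge j$ ranks, correspond
bijectively to the $(d-j)$-element subsets of $H_j$. There are finitely many
patterns of these lengths. Applying Ramsey's theorem once for each, we obtain an
infinite $H_j'\subseteq H_j$ such that, when the other entries lie in $H_j'$, the
color of the tuple depends only on its pattern. Set $a_{j+1}=\min H_j'$ and
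$H_{j+1}=H_j'\setminus\{a_{j+1}\}$.

Now fix $n\in(n_j,n_{j+1}]$. For each pattern $\pi$ with at least $j$ ranks,
pick a tuple $x_\pi$ of the kind just described, and for the other patterns pick
$x_\pi$ arbitrarily. All $a_i$ with $i>j$ lie in $H_j'$. So if
$[j]\subseteq\{J_1,\dots,J_n\}$, the sample $X=(a_{J_1},\dots,a_{J_n})$ has the
color of $x_{\Pi_n}$. If also $Z_n\in\mathcal V_n$, then
$s(X,Z_n)\le s(x_{\Pi_n},Z_n)+\eta/3$. Hence
\[
  \E[s(X,Z_n)]\le\E[s(x_{\Pi_n},Z_n)]+\eta\le A_n(K)+\eta,
\]
where the last step conditions on $\Pi_n$ and on the estimator's randomness.
\end{proof}

\subsubsection*{Hidden Gaps}

In this part we take $w_j=(r-1)r^{-j}$, so that $\Prob\{J_1>j\}=r^{-j}$. Gaps in
geometric samples were studied by \citet{HK} and \citet{GH}, among others. We
prove the few facts that we need. The first is a discrete form of the
representation of exponential order statistics by \citet{Renyi}.

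Let $i_1<\dots<i_d$ be the distinct values of $J_1,\dots,J_n$. Put $i_0=0$ and
$\gamma_k=i_k-i_{k-1}-1$, and let $\nu_k$ be the number of samples of rank at
least $k$. The pattern determines $d$ and $\nu_1>\dots>\nu_d\ge1$.

\begin{lemma}\label{lem:posterior}
Given $\Pi_n$, the variables $\gamma_1,\dots,\gamma_d$ are independent, with
$\Prob\{\gamma_k\ge m\mid\Pi_n\}=r^{-m\nu_k}$ for integers $m\ge0$. If $r\ge3$
and $r-1+1/r>K^2$, then
\[
  1-A_n(K)\ \ge\ q_n:=\Prob\bigl\{\{J_1,\dots,J_n\}\text{ has a gap}\bigr\}.
\]
\end{lemma}

\begin{proof}
The tuples with a given pattern correspond bijectively to the vectors
$\gamma\in\{0,1,\dots\}^d$. The probability of a tuple is proportional to
$r^{-\sum_iJ_i}$, and $\sum_iJ_i=\sum_k(\gamma_k+1)\nu_k$. This proves the first
claim. For $r\ge3$, it follows that the conditional probability of a gap is at
most $\sum_kr^{-\nu_k}\le1/(r-1)\le1/2$.

Without a gap, $M_n=r^{-d}$. Among the other $d$-element sets, the heaviest is
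$[d-1]\cup\{d+1\}$. So with a gap,
\[
  M_n\ge w_d+r^{-d-1}=(r-1+1/r)\,r^{-d}>K^2r^{-d}.
\]
No number is $K$-accurate in both situations. Given the pattern, any guess
therefore fails with at least the smaller of their two conditional
probabilities, which is that of a gap.
\end{proof}

\begin{lemma}\label{lem:gap}
We have $q_n\ge1/(er^2)$ for all $n\ge1$, and $\liminf_nq_n\ge g(r)$. The
function $g$ is well defined and continuous, and $g(r)\sim r^{-2}\ln r$ as
$r\to\infty$.
\end{lemma}

\begin{proof}
Choose $j\ge1$ with $1/r<nr^{1-j}\le1$. There is a gap if one sample exceeds $j$
and all the others are below $j$. Thus
\[
  q_n\ge nr^{-j}(1-r^{1-j})^{n-1}\ge r^{-2}(1-1/n)^{n-1}\ge1/(er^2).
\]

If the sample size is Poisson with mean $n$, the observed set is the positive
part of the random set defining $G(r,n)$. That set contains all $i\le0$ with
probability tending to $1$. By Lemma~\ref{lem:stability} in the appendix,
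returning to a fixed sample size changes the gap probability by $o(1)$. (That
lemma applies because $\sum_jtw_je^{-tw_j}$ is bounded in $t$.) Hence
$q_n=G(r,n)+o(1)$.

As $m\to\infty$, the probability that the random set omits an index below $-m$
or includes one above $m$ tends to $0$, locally uniformly in $(r,u)$. So $G$ is
continuous, and so is $g(r)=\min_{0\le s\le1}G(r,r^s)$.

By periodicity we may take $u\in[r^{-1}\ln r,\ln r]$. The event that $1$ is
absent and a larger index is present gives
\[
  G(r,u)\ge e^{-u}(e^{u/r}-1)\ge ue^{-u}/r\ge r^{-1/r}\,r^{-2}\ln r,
\]
since $ue^{-u}$ is smallest at an endpoint of the interval. For the upper bound,
put $\ell=\ln r+\ln\ln r$ and $u=\ell/(r-1)$. A gap requires that an index above
$1$ be present, or that $0$ be absent and $1$ present, or that a negative index
be absent. Therefore
\[
  g(r)\le u/r+ue^{-\ell}+\sum_{k\ge1}e^{-\ell r^k}=(1+o(1))\,r^{-2}\ln r.\qedhere
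\]
\end{proof}

\subsubsection*{Generic Dithering}

To push the failure probability toward $1$, we adapt the dithering of
\citet{MO}, who split each geometric mass unevenly between two symbols. We use
many pairs at each scale, each with its own imbalance.

Let $L=256k$ for an integer $k\ge1$, and let $\theta\in[0,\frac12]^L$. Divide
$\N$ into consecutive blocks $b=1,2,\dots$, each made of $L$ pairs of adjacent
indices. The two members of pair $l$ in block $b$ receive the masses
\begin{equation}\label{eq:dither}
  \frac{2^{-b}}{L}\cdot\frac{1+\theta_l}{2}\qquad\text{and}\qquad
  \frac{2^{-b}}{L}\cdot\frac{1-\theta_l}{2}.
\end{equation}
Let $\xi_1,\dots,\xi_L$ be independent signs with
$\Prob\{\xi_l=\pm1\}=(1\pm\theta_l)/2$. For $B\subseteq[L]$, put
\[
  V_B:=\sum_{l\in B}\xi_l\theta_l,\qquad Q_B:=\sup_z\Prob\{z\le V_B\le z+\epsilon L\}.
\]
Enlarging $B$ adds independent summands, and so cannot increase $Q_B$. Let
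$\bar Q(\theta)$ be the root mean square of $Q_B$ over the $k$-element sets $B$.

\begin{lemma}\label{lem:theta}
There is a $\theta$ with $\bar Q(\theta)\le C(\epsilon\sqrt L+e^{-cL})$.
\end{lemma}

\begin{proof}
The inequality of \citet{Esseen} states that, for any real random variable $V$
and any $h>0$,
\[
  \sup_z\Prob\{z\le V\le z+h\}\le Ch\int_{-1/h}^{1/h}|\E e^{\mathrm isV}|\,ds.
\]
In our case,
$|\E e^{\mathrm isV_B}|^2=\prod_{l\in B}\bigl(1-(1-\theta_l^2)\sin^2(s\theta_l)\bigr)$.
Draw $\theta$ uniformly from $[0,\frac12]^L$. For $|B|=k$, the mean of this
product is at most
\[
  \Bigl(1-\frac38\Bigl(1-\frac{\sin s}{s}\Bigr)\Bigr)^k\le e^{-cL\min\{s^2,1\}}.
\]
With $h=\epsilon L$, Minkowski's integral inequality now gives
\[
  \bigl(\E_\theta Q_B^2\bigr)^{1/2}\le Ch\int_{-1/h}^{1/h}e^{-cL\min\{s^2,1\}}\,ds
  \le C\bigl(h/\sqrt L+e^{-cL}\bigr).
\]
The same bound holds for $(\E_\theta\bar Q(\theta)^2)^{1/2}$, and hence for
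$\bar Q(\theta)$ at some $\theta$.
\end{proof}

This choice of $\theta$ does not involve $n$. Since all blocks use the same
$\theta$, it works at every scale.

\begin{lemma}\label{lem:dither}
For this $\theta$ and the masses \eqref{eq:dither}, we have
$A_n(1+\epsilon)\le C(\epsilon\sqrt L+e^{-cL})$ for all $n\ge2L$.
\end{lemma}

\begin{proof}
Choose $b\ge1$ with $x:=n2^{-b}/L\in[1,2)$. Let $I\subseteq[L]$ be the set of
pairs of block $b$ that receive exactly one sample. Let $\mathcal F$ reveal the
pair in which each $J_i$ lies, and also the value of $J_i$ unless it lies in one
of the pairs of $I$. Moving a lone sample to the other member of its pair changes
no comparison between samples. So $\Pi_n$ is $\mathcal F$-measurable, and it
suffices to bound the success probability of a guess based on $\mathcal F$.

Given $\mathcal F$, the lone samples choose their members independently. The
conditional law of $nM_n$ is thus that of $m-xV_I/2$, with $m$ determined by
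$\mathcal F$. Let $U/n$ be the total mass of blocks $b,b+1,\dots$ plus the unseen
mass of the earlier blocks. Then $U$ is $\mathcal F$-measurable and $nM_n\le U$.
If $z$ is $(1+\epsilon)$-accurate, then $|nz-nM_n|\le\epsilon U$, which confines
$V_I$ to an interval of length $4\epsilon U$. Covering it by intervals of length
$\epsilon L$ and applying the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq:three}
  A_n(1+\epsilon)\le\Prob\{|I|<k\}+\|1+4U/L\|_2\ \bigl\|Q_I\ind\{|I|\ge k\}\bigr\|_2 .
\end{equation}
We bound the three quantities in turn.

The number $N$ of samples in block $b$ is binomial with mean in $[L,2L)$. By
Chernoff's bound, $L/2\le N\le3L$ except with probability $2e^{-cL}$. Given such
an $N$, these samples choose their pairs uniformly and independently, and $|I|$
has mean $N(1-1/L)^{N-1}\ge4^{-3}L/2=2k$. Moving one sample changes $|I|$ by at
most $2$, so the bounded differences inequality gives
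$\Prob\{|I|<k\mid N\}\le e^{-k^2/(2N)}$. Thus $\Prob\{|I|<k\}\le3e^{-cL}$.

Blocks $b,b+1,\dots$ contribute $2xL\le4L$ to $U$. Each of the $2L$ indices $j$
in block $b-h$ has $2^{h-2}\le nw_j\le2^{h+1}$, and is unseen with probability at
most $e^{-nw_j}$. By the triangle inequality,
\[
  \|U\|_2\le4L+2L\sum_{h\ge1}2^{h+1}\exp(-2^{h-3})\le CL.
\]

Finally, the pairs of a block have equal masses, so the law of $I$ is invariant
under permutations of $[L]$. Given $|I|\ge k$, a uniformly chosen $k$-element
subset $B$ of $I$ is therefore uniform among all $k$-element subsets of $[L]$.
Since $Q_I\le Q_B$, the last norm in \eqref{eq:three} is at most
$\bar Q(\theta)$. Lemma~\ref{lem:theta} finishes the proof.
\end{proof}

\subsubsection*{Assembling the Lower Bounds}

For (a), take geometric masses with $r=K^2+2$. Lemmas~\ref{lem:ramsey},
\ref{lem:posterior} and \ref{lem:gap} give a $p^\star$ with
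$\err_n(K)\ge1/(er^2)-\eta$ for all $n$. Since $er^2<9eK^4<25K^4$, a small enough
$\eta$ proves the claim.

For (b), let $r$ be as in the theorem, with $K_0$ large enough that $r\ge3$. For
any $r'>r$ we have $r'-1+1/r'>K^2$, so the same lemmas give
$\delta(K)\ge g(r')-\eta$. Letting $\eta\downarrow0$ and $r'\downarrow r$ yields
$\delta(K)\ge g(r)$. The asymptotic form of $g(r)$ follows from $r\sim K^2$.

For (c), apply Lemmas~\ref{lem:ramsey} and \ref{lem:dither} with $\eta=\epsilon$
and with $L$ the smallest multiple of $256$ for which $e^{-cL}\le\epsilon$. This
gives the last statement of (c), and with it the upper bound on
$1-\delta(1+\epsilon)$. The two remaining inequalities of
Theorem~\ref{thm:main} are proved in Appendix~\ref{app}.

\section{Discussions}\label{sec:discussion}

\subsection{A sharp result for continuous tails}

Let $Y_1,\dots,Y_n$ be i.i.d.\ with a continuous distribution function $F$, and
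let $W_n=1-F(\max_iY_i)$. \citet{MO} extended their subsequence result to the
estimation of $W_n$. For this problem our method gives the exact answer at each
$n$. Whatever $F$ is, $W_n$ has the law of $\beta_n$, the minimum of $n$
independent uniform variables on $[0,1]$. The best guess that ignores the data
therefore succeeds with probability
\[
  \sigma_n(K):=\sup_z\Prob\{z\text{ is $K$-accurate for }\beta_n\}.
\]
On a suitable fixed distribution, an estimator never does appreciably better.

\begin{theorem}\label{thm:tail}
For every sequence of Borel estimators $\hat W_n$, every $K>1$ and every
$\eta>0$, there is a continuous $F^\star$ such that
\[
  \Prob_{F^\star}\{\hat W_n\text{ is $K$-accurate for }W_n\}\le\sigma_n(K)+\eta
  \qquad\text{for all }n\ge1.
\]
\end{theorem}

\begin{proof}
Take geometric masses with $r=e^h$, for a small $h>0$. Let
$Y_i=a_{J_i}+\zeta_i$, where the $\zeta_i$ are independent and uniform on
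$(0,1)$. Then $\hat W_n$ is a randomized estimator based on the $a_{J_i}$. Put
$Z_n=r^{-\max_iJ_i}$. Since $Z_n\le W_n\le rZ_n$, an estimate that is
$K$-accurate for $W_n$ is $Kr$-accurate for $Z_n$. By Lemma~\ref{lem:ramsey}, we
can choose $(a_j)$ so that the success probability is at most $A_n(Kr)+\eta/4$
for all $n$.

Let $m\le n$. Consider the event, determined by $\Pi_n$, that each of the $m$
largest samples has a value that occurs only once. We can realize $J_i$ as
$\lceil E_i/h\rceil$ with $E_i$ standard exponential. The $l$-th spacing of the
$E_i$ from the top is exponential with rate $l$ \citep{Renyi}, so the event fails
with probability at most $m^2h$.

On this event, $\nu_{d-l+1}=l$ for $l\le m$. By Lemma~\ref{lem:posterior}, given
the pattern we can realize $\gamma_{d-l+1}$ as $\lfloor E_l'/(hl)\rfloor$, with
independent standard exponentials $E_l'$. So $-\ln Z_n=h(d+\sum_k\gamma_k)$ is
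within $mh$ of $\sum_{l\le m}E'_l/l$ plus an independent variable. The sum
$\sum_{l\le m}E'_l/l$ has the law of $-\ln\beta_m$. Hence
\[
  A_n(Kr)\le\sigma_m\bigl(Ke^{(m+1)h}\bigr)+m^2h.
\]
The distribution function of $n\beta_n$ converges uniformly, so $\sigma_n(K)$
converges. Choose $m_0$ with $\sigma_{m_0}(K)\le\sigma_n(K)+\eta/4$ for all
$n\ge m_0$, and use $m=\min\{n,m_0\}$. Each $\sigma_m$ is continuous, so for
small $h$ the right side is at most $\sigma_m(K)+\eta/2$ for all $m\le m_0$.
\end{proof}

\subsection{Failure along subsequences}\label{sec:subsequences}

The subsequence in the theorem of \citet{MO} cannot be removed within their
family. There, after $m$ symbols of known mass, the $j$-th pair of symbols has
total mass $2^{-m-j}$, split in one of two known ways. For $2^k\le n<2^{k+1}$,
with probability tending to $1$, the sample contains every symbol before pair
$k-\sqrt k$ and none after pair $k+\sqrt k$. On this event, $M_n$ is determined
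by the sample and at most $2\sqrt k+1$ binary choices. For large $k$, an
estimator can try all of these choices as $n$ runs through $[2^k,2^{k+1})$. For
every member of the family, it then has $\Prob\{\hat M_n=M_n\}\to1$ along a
subsequence.

Conversely, along a subsequence there is no trade-off between the factor and the
probability. The following elementary argument extends \eqref{eq:FN} to any
sequence of factors $K_n>1$. Given a deterministic estimator, we choose tail
masses $1=T_0>T_1>\cdots>0$ with $T_k\le T_{k-1}/2$, and set
$p(k)=T_{k-1}-T_k$. Given $T_0,\dots,T_{k-1}$, take $n_k>n_{k-1}$ so large that
all of $[k]$ is seen with probability at least $1-1/k$, whatever $T_k$ is. Then
take $T_k\le1/(kn_k)$ so small that $K_{n_k}T_k$ is below every positive value of
$\hat M_{n_k}$ on the finite set $[k]^{n_k}$. With probability at least $1-2/k$,
the observed set is $[k]$, the missing mass is $T_k$, and the estimate is either
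$0$ or above $K_{n_k}T_k$. So $\err_{n_k}(K_{n_k})\to1$.
Theorem~\ref{thm:main} measures how much of this failure can be sustained at all
sample sizes.

\section{Summary}\label{sec:summary}

We have shown that, for any estimator of the missing mass and any factor, one
distribution makes the estimator miss by that factor at every sample size, with
probability bounded away from zero. The best such probability in the limit was
found exactly for large factors, and its distance from $1$ was found up to
constants for factors near $1$. For continuous tails, the same reduction shows
that an estimator can be held to the performance of a guess that ignores the
data.

We have not determined $\delta(K)$ for intermediate $K$, nor whether
$(1-\delta(1+\epsilon))/(\epsilon\sqrt{\ln(1/\epsilon)})$ has a limit. Also,
the infinite Ramsey theorem gives no bound on the symbols $a_j$. How sparse does
the support of $p^\star$ have to be?

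\appendix
\section{Proof of Sharpness in Theorem~\ref{thm:main}}\label{app}

\paragraph{(Notation and outline)}
Our estimator uses only the number $D_n$ of distinct symbols in the sample. We
may therefore relabel the masses of $p$ so that $p_1\ge p_2\ge\cdots>0$. Put
\[
  T_j:=\sum_{i>j}p_i,\qquad\rho_j:=T_{j-1}/T_j>1.
\]
Following \citet{Karlin}, let the samples arrive at the times of a unit-rate
Poisson process. Write $M(t)$ and $D(t)$ for the missing mass and the number of
distinct symbols at time $t$. With $x_i:=tp_i$, the symbols are unseen
independently, with probabilities $e^{-x_i}$. Set
\[
  Y:=tM(t),\qquad\Phi(t):=\E Y=\sum_ix_ie^{-x_i}.
\]
Note that $M(t)\ge T_{D(t)}$, with equality when the observed set is gap-free.

We first show that nearby sample sizes are interchangeable, so that an estimator
can try many rules at essentially the same $t$. It then suffices to find, for
each $p$, good times and good rules that may depend on $p$.

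\begin{lemma}[Stability]\label{lem:stability}
If $t\to\infty$ and $|n-t|\le\sqrt t$, then $M_n/M(t)\to1$ in probability. If
$\Phi$ is bounded, then with probability tending to $1$ the first $n$ samples
contain exactly the symbols seen by time $t$.
\end{lemma}

\begin{proof}
Let $\Delta=t^{2/3}$. The $n$-th arrival time has mean and variance $n$, so it
lies in $[t-\Delta,t+\Delta]$ with probability tending to $1$. In that case $M_n$
and $M(t)$ both lie in $[M(t+\Delta),M(t-\Delta)]$. At most $t^{5/6}$ symbols
have mass above $t^{-5/6}$, and by a union bound all of them are seen by time
$t-\Delta$ with probability tending to $1$. Given such a history, each unseen
symbol appears in the window with probability at most $2t^{-1/6}$. The
conditional mean of $1-M(t+\Delta)/M(t-\Delta)$ is then at most $2t^{-1/6}$,
which proves the first claim. For the second, the expected number of new symbols
in the window is at most $2\Delta\,\Phi(t-\Delta)/(t-\Delta)\to0$.
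\end{proof}

\begin{definition}[Sweeping Estimator]
For $k\ge1$, let $\Gamma_k$ be the set of integer powers of $1+1/k$ in
$[8^{-k},1]$, and let $h=\lfloor\sqrt k\rfloor$. Let $\mathcal L_k$ list the
functions $f:\Z\to\Gamma_k$ that, for some integer $j\in[0,k^2]$, are constant on
$\{d\le j-h\}$ and constant on $\{d\ge j+h\}$. As $n$ runs through
$[2^k,2^{k+1})$, the \emph{sweeping estimator} cycles through $\mathcal L_k$ and
outputs $f(D_n)$ for the current $f$. We set $\hat M_1=1$.
\end{definition}

From now on, $\err_n$ refers to this estimator.

\begin{lemma}[Sweeping]\label{lem:sweep}
Let $1\le R<K^2$. Suppose that one of the following holds along some sequence
$t\to\infty$.
\begin{enumerate}
\item[(i)] There are numbers $m_t\ge t^{-2}$ with
$\Prob\{M(t)\notin[m_t,Rm_t]\}\le\alpha+o(1)$.
\item[(ii)] Both $\Phi$ and $(\rho_j)$ are bounded, and
$\Prob\{M(t)>RT_{D(t)}\}\le\alpha+o(1)$.
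\end{enumerate}
Then $\liminf_n\err_n(K)\le\alpha$.
\end{lemma}

\begin{proof}
Let $2^k\le t<2^{k+1}$. We have $|\Gamma_k|=O(k^2)$, so
$|\mathcal L_k|\le(k^2+1)|\Gamma_k|^{2h+1}=t^{o(1)}$. For large $t$, every
$f\in\mathcal L_k$ is therefore used at some $n$ with $|n-t|\le\sqrt t$. Every
number in $[t^{-2},1]$ can be rounded to $\Gamma_k$ within a factor $1+1/k$.
Also, $\min\{1,\sqrt R\,m\}$ is $\sqrt R$-accurate for every value in
$[m,Rm]\cap(0,1]$. In case (i), take $f$ to be the constant obtained by rounding
$\min\{1,\sqrt R\,m_t\}$. Since $\sqrt R<K$, Lemma~\ref{lem:stability} gives the
claim.

In case (ii), let $j$ be the number of indices with $x_i\ge1$. Each mass in
$(2^{-l-1},2^{-l}]$ contributes at least $1/4$ to $\Phi(2^l)$. So there are
boundedly many masses in each such interval, and $j=O(k)$. Moreover,
\[
  \E|D(t)-j|\le\sum_{x_i\ge1}e^{-x_i}+\sum_{x_i<1}x_i\le e\,\Phi(t),
\]
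so $|D(t)-j|\le h$ with probability tending to $1$. Since
$T_{j-1}\ge p_j\ge1/t$, we have
$T_{j+h}\ge(\sup_i\rho_i)^{-h-1}/t\ge t^{-2}$ for large $t$. Some
$f\in\mathcal L_k$ therefore equals the rounding of $\min\{1,\sqrt R\,T_d\}$ for
all $d\ge0$ with $|d-j|\le h$. We conclude by using both parts of
Lemma~\ref{lem:stability}.
\end{proof}

The concentration bounds in the next lemma are of a standard kind
\citep{McO,BBO}. We include their short proofs.

\begin{lemma}[Dichotomy]\label{lem:dichotomy}
For every $\Lambda>0$, at least one of the following holds.
\begin{itemize}
\item \emph{Heavy case.} There are arbitrarily large $t$ such that
$\Phi:=\Phi(t)\ge\Lambda$, $\operatorname{Var}Y\le3\Phi$, and
$\Prob\{Y\notin[\Phi/2,6\Phi]\}\le2e^{-\Lambda/24}$.
\item \emph{Light case.} For all large $t$ we have $\Phi(t)\le2\Lambda$ and
$\Prob\{Y>y\}\le e^{2\Lambda-y/2}$ for all $y$.
\end{itemize}
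\end{lemma}

\begin{proof}
Let $v=\sum_ix_i^2e^{-x_i}$. Since $xe^{-x/2}\le2/e$, we have
$\operatorname{Var}Y\le v\le\frac32\Phi(t/2)$. For $s\ge0$ we have
$e^s-1\le se^s$ and $e^{-s}-1\le-s+s^2/2$. By independence, it follows that
\begin{equation}\label{eq:mgf}
  \E e^{Y/2}\le e^{\Phi(t/2)},\qquad
  \E e^{-\lambda Y}\le e^{-\lambda\Phi(t)+\lambda^2v/2}\quad(\lambda\ge0).
\end{equation}
The function $\Phi(t)/t$ is nonincreasing and at most $1$. So if
$\Phi(2^k)<\Lambda$ for all large $k$, the light case holds by \eqref{eq:mgf}.

Otherwise, take a large $k$ with $\Phi(2^k)\ge\Lambda$, and let $t$ maximize
$t\Phi(t)$ over $\{1,2,4,\dots,2^k\}$. Then $t^2\ge t\Phi(t)\ge2^k\Lambda$, so
$t$ is large and $\Phi(t)\ge\Lambda$. Maximality also gives
$\Phi(t/2)\le2\Phi(t)$, whence $v\le3\Phi$. By \eqref{eq:mgf} with $\lambda=1/6$,
we get $\Prob\{Y>6\Phi\}\le e^{-\Phi}$ and $\Prob\{Y<\Phi/2\}\le e^{-\Phi/24}$.
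\end{proof}

The last ingredient shows that, at the right moment, tails that decay faster
than geometrically produce fewer gaps.

\begin{lemma}[Comparison]\label{lem:comparison}
Let $r$ be sufficiently large, let $u\in[\frac1{2r},\frac12]$, and put
$z_i^*=u(r-1)r^{-i}$. Suppose that the rates $z_i\in[0,\infty]$, $i\in\Z$, satisfy
\[
  z_i\ge z_i^*\quad(i\le0),\qquad\sum_{i>0}z_i=u,\qquad
  \sum_{i>d}z_i\le ur^{-d}\quad(d\ge1).
\]
Let $S$ include each $i$ independently with probability $1-e^{-z_i}$. Then $S$
has a gap with probability at most $G(r,u)$.
\end{lemma}

\begin{proof}
Let $P$ be the probability that $S$ is gap-free. We move the rates from $z^*$ to
$z$ without decreasing $P$. Put $b_i=\Prob\{S\cup\{i\}\text{ is gap-free}\}$. The
derivative of $P$ with respect to the $i$-th rate is $b_i-P$.

First interpolate linearly in the rates with $i\ge1$. Their sum stays equal to
$u$. By summation by parts, the derivative of $P$ along this path is
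\[
  \sum_{i\ge1}(z_i-z_i^*)\,b_i=\sum_{d\ge1}\Bigl(ur^{-d}-\sum_{i>d}z_i\Bigr)(b_d-b_{d+1}).
\]
For $d\ge1$, listing the possible sets gives
\[
  b_d\ge\sum_{m\ge d-1}\Prob\{S=[m]\},\qquad
  b_{d+1}=\sum_{m\ge d}\Prob\{S=[m]\}+\sum_{m\ge d+2}\Prob\bigl\{S=[m]\setminus\{d+1\}\bigr\}.
\]
So $b_d-b_{d+1}\ge\Prob\{S=[d-1]\}-\Prob\{S\supsetneq[d-1]\}$. This is
nonnegative, because given $S\supseteq[d-1]$, equality has probability at least
$e^{-u}>1/2$.

Next raise the rates with $i\le0$, one at a time. Throughout, index $1$ has rate
$z_1\ge u(1-1/r)\ge1/(4r)$, and each index $l\le0$ has rate at least $r^{-l}/4$.
The probability $P$ is affine in the inclusion probability of $i$, with slope
\[
  \Prob\{S\cup\{i\}\text{ is gap-free}\}-\Prob\{S\setminus\{i\}\text{ is gap-free}\}.
\]
The event $S\cup\{i\}=[1]$ counts only in the first term, and has probability at
least
\[
  e^{-1/2}\bigl(1-e^{-1/(4r)}\bigr)\prod_{l\le0}\bigl(1-e^{-r^{-l}/4}\bigr)\ge c/r.
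\]
An outcome that counts only in the second term has $i-1\notin S$, which has
probability at most $e^{-r/4}$. The slope is therefore positive for large $r$. We
may pass to the limit over $i=0,-1,\dots$, since the probability that some index
below $-m$ is absent tends to $0$ uniformly as $m\to\infty$.
\end{proof}

\paragraph{(Completing the proof of (c))}
Apply Lemma~\ref{lem:dichotomy} with $\Lambda=\frac1{12}\ln(1/\epsilon)$, where
$\epsilon_0$ is small enough that $\Lambda\ge48$.

In the heavy case, Chebyshev's inequality gives $|Y-\Phi|\le\sqrt{12\Phi}$ with
probability at least $3/4$. This range lies in $[\Phi/2,\infty)$. It is covered
by at most $1+14/(\epsilon\sqrt\Lambda)$ intervals $[y,(1+\epsilon)y]$ with
$y\ge\Phi/2$. One of them contains $Y$ with probability at least
$c\,\epsilon\sqrt\Lambda$, and we take $m_t=y/t$ for that interval.

In the light case, take $t=1/(2p_j)$ with $j\to\infty$. The observed set is
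exactly $\{i:x_i\ge1\}$ with probability
\[
  \prod_{x_i<1}e^{-x_i}\prod_{x_i\ge1}(1-e^{-x_i})\ \ge\ e^{-e\Phi(t)}\ \ge\
  e^{-2e\Lambda}\ \ge\ \sqrt\epsilon\ \ge\ \epsilon\sqrt{\ln(1/\epsilon)}.
\]
On this event $M(t)$ equals a fixed number $m_t\ge p_j=1/(2t)$.

In both cases, Lemma~\ref{lem:sweep}(i) with $R=K=1+\epsilon$ gives
$\liminf_n\err_n(1+\epsilon)\le1-c\,\epsilon\sqrt{\ln(1/\epsilon)}$. As $p$ was
arbitrary, (c) follows.

\paragraph{(Completing the proof of (b))}
Let $R<K^2$ exceed a large absolute constant, and now let $r>1$ solve
$r+1/r=R+1$. We show that every $p$ satisfies
\begin{equation}\label{eq:goal}
  \liminf_n\err_n(K)\le g(r).
\end{equation}
Letting $R\uparrow K^2$ then proves (b), by the continuity of $g$. Since
$g(r)\sim R^{-2}\ln R$, any bound of the form $CR^{-9/4}\ln^3R$ suffices for
\eqref{eq:goal}.

Apply Lemma~\ref{lem:dichotomy} with $\Lambda=72\ln R$. In the heavy case,
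Lemma~\ref{lem:sweep}(i) with $m_t=\Phi(t)/(2t)$ gives the bound $2R^{-3}$. So
assume the light case. Then $\Phi$ is bounded, and for all large $t$,
\begin{equation}\label{eq:y}
  \Prob\{Y>y\}\le R^{-3},\qquad\text{where }y:=300\ln R.
\end{equation}

Suppose that $(\rho_j)$ is unbounded. Take $t=(p_jT_j)^{-1/2}$ along indices
with $p_j/T_j\to\infty$. The observed set differs from $[j]$ with probability at
most $tT_j+\Phi(t)/(tp_j)\to0$. Since $T_j\ge t^{-2}$,
Lemma~\ref{lem:sweep}(i) applies with $m_t=T_j$ and $\alpha=0$.

We may thus assume that $(\rho_j)$ is bounded. By Lemma~\ref{lem:sweep}(ii), it
remains to bound the probability of $\mathcal B:=\{M(t)>RT_{D(t)}\}$ along some
sequence $t\to\infty$.

\medskip\noindent\emph{Case 1: $\rho_j+1/\rho_{j+1}>R+1$ for all $j\ge j_0$.}
The number $\rho=\inf_{j\ge j_0}\rho_j\ge1$ satisfies $\rho+1/\rho\ge R+1$, so
$\rho\ge r$. By periodicity, some $u\in[\frac1{2r},\frac12]$ has $G(r,u)=g(r)$.
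Take $t=u/T_j$ with $j\to\infty$. Then $tT_{j+d}\le ur^{-d}$ for $d\ge1$, and
\[
  x_i=t(\rho_i-1)T_i\ge u(r-1)r^{j-i}\qquad(j_0\le i\le j).
\]
Lemma~\ref{lem:comparison} applies with $z_i=x_{j+i}$ for $j+i\ge j_0$ and
$z_i=\infty$ otherwise. The symbols below $j_0$ are all seen with probability
tending to $1$, and $\mathcal B$ requires a gap. Hence
$\Prob(\mathcal B)\le g(r)+o(1)$.

\medskip\noindent\emph{Case 2: there is no such $j_0$.} Then infinitely many $j$
satisfy one of
\[
  \text{(I)}\quad\rho_j\le R;\qquad\qquad
  \text{(II)}\quad\rho_j>R,\ \ \rho_{j+1}>R,\ \text{ and }\ \rho_j+1/\rho_{j+1}\le R+1.
\]
For such $j$, define $t$ by $tT_j=y/R$ if $\rho_j\le R^{1/4}$, and by
$tT_{j-1}=y/R$ otherwise. In either case
\[
  u:=tT_{j-1}\in[\,y/R,\ yR^{-3/4}\,].
\]
Let $N^+$ count the seen symbols $i\ge j$, and let $N^-$ count the unseen symbols
$i<j$. Then $D(t)=j-1+N^+-N^-$. By \eqref{eq:y} and a union bound, we have
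$Y\le y$ and $N^+\le2$ except with probability $R^{-3}+u^3$. We work on this
event. If $D(t)<j$, then $RtT_{D(t)}\ge Ru\ge y$ and $\mathcal B$ does not occur.
Three values of $(N^+,N^-)$ remain.
\begin{itemize}
\item $(1,0)$. Here $D(t)=j$. Under (I), $M(t)\le T_{j-1}\le RT_j$. Under (II),
if the seen symbol is $j$ or $j+1$, then
$M(t)\le T_{j-1}-p_{j+1}=(\rho_j-1+1/\rho_{j+1})T_j\le RT_j$. So $\mathcal B$
requires (II) and a seen symbol beyond $j+1$. This has probability at most
$tT_{j+1}\le u/R^2$.
\item $(2,0)$. Here $D(t)=j+1$ and $M(t)\le T_{j-1}$, so $\mathcal B$ requires
$T_{j+1}<T_{j-1}/R$. It also requires one of the two seen symbols to lie beyond
$j+1$, as otherwise there is no gap. This has probability at most
$u\cdot tT_{j+1}\le u^2/R$.
\item $(2,1)$. Here $D(t)=j$. If $\rho_j\le R^{1/4}$, then $Y\le y=RtT_j$ and
$\mathcal B$ does not occur. Otherwise, one of the two seen symbols lies beyond
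$j$, so the probability is at most $u\cdot tT_j=y^2/(R^2\rho_j)\le y^2R^{-9/4}$.
\end{itemize}
Adding these contributions,
\[
  \Prob(\mathcal B)\le R^{-3}+u^3+u/R^2+u^2/R+y^2R^{-9/4}\le CR^{-9/4}\ln^3R.
\]
This proves \eqref{eq:goal}, and completes the proof of Theorem~\ref{thm:main}.
\hfill$\blacksquare$

\end{document}
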